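# Population Spillover Effects in Regression Discontinuity Designs with Noisy Scores and Many Peers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression Discontinuity Designs (RDDs) under interference identify spillover effects on the boundaries where neighbors' scores equal the cutoff. We study averages over the whole population instead. We assume bounded outcomes, a correct exposure mapping, and neighbors' scores that are independent given a latent variable determining the potential outcomes. The score densities are unknown but continuous at the cutoff, and their noise scale has a known lower bound. We derive the sharp identified set for every exposure mapping. Suppose that exposure is the number of treated neighbors, and that each unit has of order $k$ neighbors whose average score density at the cutoff is bounded below. The set is then exponentially short in $k$, even for policies that treat a small fixed additional fraction of every neighborhood. With $\beta$-smooth densities and local dependence, the population effect of a fixed number of additional treated neighbors can be estimated at the univariate RDD rate $n^{-\beta/(2\beta+1)}$ once $k$ exceeds a power of $\log n$. For disjoint groups, this rate is minimax when $k\le n^{2\beta/(2\beta+1)}$, and no polynomial rate is possible when $k=o(\log n)$. For polynomially large groups we find the minimax rate, up to logarithms, for any number of additional treated neighbors up to $k/4$.

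**Keywords:** Regression discontinuity, interference, external validity, partial identification, minimax estimation.

## 1 Introduction

An RDD compares units on the two sides of an eligibility threshold. The comparison is credible because it is local, and for the same reason its policy reach is limited. A government that considers expanding a cash transfer wants to know how a whole village will respond, including households whose eligibility was never in doubt.

Dal Torrione, Arduini and Forastiere (2024), hereafter DAF, showed that an RDD on a network is a multiscore design. They identify spillover effects on boundaries where some neighbors' scores sit at the cutoff. A contrast involving $t$ additional treated neighbors lives on a boundary of codimension $t$, and their local linear estimator converges at rate $n^{-2/(4+t)}$. They note that continuity alone cannot deliver broader effects, and they leave the link to village-level effects open.

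This paper establishes that link for spillovers. Our additional assumption is a quantitative form of the imprecise-control model of Lee (2008). Given a latent variable, which may contain arbitrary homophily and confounding, neighbors' scores are independent and not too concentrated at the cutoff. We impose no functional form on bounded outcomes, and the noise distribution is unknown. There are three contributions.

First, we find the sharp identified set for population spillover effects under any exposure mapping (Theorem 1). The design contains a hidden experiment in which a random set of neighbors is assigned by fair coins. This set is unobserved, but averages over it are recovered by combining boundary integrals of all codimensions. Under count exposure, with average cutoff density bounded below, the identified set shrinks exponentially in the number of neighbors. This holds up to an explicit, sharp limit on the number of newly treated neighbors (Corollary 1). With Lipschitz log-densities it also holds for the spillover of a fixed, non-infinitesimal change in the cutoff (Corollary 2).

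Second, we construct an estimator of the population effect of $t$ additional treated neighbors. Suppose that the densities are $\beta$-smooth, dependence is local, and all degrees are of order $k$, and put $\gamma=\beta/(2\beta+1)$. For fixed $t$ the estimator converges at rate $n^{-\gamma}$ whenever $k^\gamma/(\log n)^2\to\infty$ (Theorem 2). In this regime neither the move from the boundary to the population nor the codimension $t$ slows the rate.

Third, we prove lower bounds for disjoint groups (Theorem 4 and Corollary 3). For fixed $t$, the group size at which polynomial rates become possible is of order $\log n$. For polynomially large groups and $t\le k/4$, the minimax rate is, up to logarithms,
$$
\sup_{r\ge1}\ \min\Big\{t^r(nk^{r-1})^{-\gamma},\ (t/\sqrt k)^r,\ 1\Big\}.
$$

Earlier work on RDDs with interference targets effects near the cutoff (Aronow, Basta and Halloran, 2017; Auerbach, Cai and Rafi, 2024; Owusu and Avila Márquez, 2026). Borusyak and Kolerman-Shemer (2024) pool the discontinuities within a group and obtain a weighted average effect. Chen and Gao (2025) relate minimax rates for submanifold integrals to codimension. Without interference, extrapolation has relied on covariates (Angrist and Rokkanen, 2015), derivatives (Dong and Lewbel, 2015), auxiliary measurements (Rokkanen, 2015), or many thresholds (Bertanha, 2020). The closest model is that of Eckles, Ignatiadis, Wager and Wu (2020), who treat independent units with a known noise distribution.

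Several of our tools are borrowed. The hidden experiment is a latent, unit-specific version of a local randomization window (Cattaneo, Frandsen and Titiunik, 2015), built by a splitting argument in the style of Nummelin (1978). Our bounds are those of Manski (1990) applied to that experiment. The estimator truncates a product of multiscale kernels as in Smolyak (1963), and its correction terms resemble those of Robins et al. (2008).

Section 2 describes a motivating application and Section 3 the framework. Section 4 treats identification, Section 5 treats estimation, and Section 6 concludes. Proofs are in the Appendix.

## 2 Motivating Application

PROGRESA assigned cash transfers in rural Mexico by a household poverty index. DAF estimate how a child's school enrollment responds to the eligibility of peers. Their overall indirect effect gives more weight to children whose peers are likely to be near the threshold. If children in uniformly poor villages respond differently from those in mixed villages, this effect need not equal the average spillover.

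We ask how average enrollment would change if every child had $t$ more eligible peers, with own eligibility held fixed. Our bounds apply to peer groups of any size, but they are informative mainly when the groups are large, as with whole villages or schools. The paper is theoretical, and we do not reanalyze the data.

## 3 Framework

### 3.1 Interference

There are $n$ units on a fixed undirected network. Unit $i$ has a score $X_i$, a treatment $D_i=\mathbb 1(X_i\ge0)$, and a set $\mathcal S_i\not\ni i$ of $k_i$ neighbors. Let $k=\min_ik_i\ge1$. The exposure is $G_i=g_i(\mathbf D_{\mathcal S_i})$ for a known mapping $g_i$. *Count exposure* means $G_i=\sum_{j\in\mathcal S_i}D_j$, which is equivalent to the fraction treated.

**Assumption 1 (Interference).** There are potential outcomes $Y_i(d,g)\in[0,1]$ such that $Y_i=Y_i(D_i,G_i)$.

Write $y_i(g)=Y_i(D_i,g)$. Under count exposure, set $y_i(g)=y_i(k_i)$ for $g>k_i$.

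### 3.2 Data Generating Process

**Assumption 2 (Imprecise control).** There is a known $b_0>0$ and, for each $i$, a latent variable $U_i$ that determines $X_i$ and the potential outcomes of $i$, such that:

a) Given $U_i$, the scores $X_j$, $j\in\mathcal S_i$, are independent. Their conditional densities $f_{ij}$ are continuous at $0$, and $\mathbb E\prod_{j\in\mathcal S_i}(1+\sup_{|x|\le1}f_{ij}(x))<\infty$.

b) $b_0f_{ij}(0)\le\min\{\mathbb P(X_j<0\mid U_i),\ \mathbb P(X_j\ge0\mid U_i)\}$ almost surely.

The densities $f_{ij}$ are random through $U_i$. Part b) holds if $\log f_{ij}$ is $1/b_0$-Lipschitz on $\mathbb R$. For example, let $X_j=\mu_j+b_je_j$ with $b_j\ge b_0$. Suppose the $e_j$ are independent logistic or Laplace errors, independent of the locations, scales and potential outcomes. Then Assumption 2 holds, however the locations, scales and potential outcomes depend on one another. The substantive restriction is that a neighbor's score *noise* affects outcomes only through treatment.

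Let $\lambda_i=\sum_{j\in\mathcal S_i}f_{ij}(0)$ be the latent density of $i$'s neighbors at the cutoff.

### 3.3 Causal Estimands

A policy $\pi$ replaces $G_i$ by a known function $\pi_i(\mathbf D_{\mathcal S_i})$ with values in the range of $g_i$. Its value is
$$
\theta(\pi)=\frac1n\sum_i\mathbb E\,y_i\big(\pi_i(\mathbf D_{\mathcal S_i})\big).
$$
Constant policies give a population dose-response curve, in the spirit of Forastiere, Airoldi and Mealli (2021). Under count exposure we focus on shifts (Díaz Muñoz and van der Laan, 2012). For integers $t\ge0$, let
$$
\theta_t=\frac1n\sum_i\mathbb E\,y_i(G_i+t),\qquad \tau_t=\theta_t-\theta_0 .
$$
These estimands condition on no score. Every unit has the same weight, whereas a codimension-one boundary average weights unit $i$ by the unobserved $\lambda_i$.

## 4 Identification

Fix $i$ and condition on $U_i$. By Assumption 2b, each neighbor $j$ has an interval around the cutoff, possibly unbounded, that carries probability exactly $b_0f_{ij}(0)$ on each side. The interval is empty if $f_{ij}(0)=0$. Call $j$ *marginal* if $X_j$ falls in it, and let $\mathcal M_i$ be the set of marginal neighbors. Given $\mathcal M_i$, their treatments are independent fair coins.

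Let $\mathcal C(T,\mathbf d)$ be the set of vectors in $\{0,1\}^{\mathcal S_i}$ that agree with $\mathbf d$ outside $T$. The exposures the coins can produce form the *reachable set*
$$
\mathcal G_i^*=g_i\big(\mathcal C(\mathcal M_i,\mathbf D_{\mathcal S_i})\big).
$$
If $\mathcal M_i=T$ were observed, we would weight the outcome by
$$
\phi_i(T,\mathbf d)=\frac{\#\{\mathbf d'\in\mathcal C(T,\mathbf d):\pi_i(\mathbf d')=g_i(\mathbf d)\}}{\#\{\mathbf d'\in\mathcal C(T,\mathbf d):g_i(\mathbf d')=g_i(\mathbf d)\}} .
$$
We replace the unobserved indicator of being marginal by $a_h(x)=(b_0/h)\mathbb 1(|x|\le h)$. This gives the observable weight
$$
w^\pi_{i,h}=\sum_{T\subseteq\mathcal S_i}\phi_i(T,\mathbf D_{\mathcal S_i})\prod_{j\in T}a_h(X_j)\prod_{j\in\mathcal S_i\setminus T}\{1-a_h(X_j)\}.
$$

The *identified set* collects the values of $\theta(\pi)$ over all structures that satisfy Assumptions 1–2 with the given $b_0$ and generate the observed law of $(\mathbf X,\mathbf Y)$.

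**Theorem 1 (Sharp identification).** Under Assumptions 1–2, for every network, exposure mapping and policy, the limits
$$
\underline\theta=\lim_{h\downarrow0}\frac1n\sum_i\mathbb E[Y_iw^\pi_{i,h}],\qquad
\rho=1-\lim_{h\downarrow0}\frac1n\sum_i\mathbb E[w^\pi_{i,h}]
$$
exist, and the identified set is exactly $[\underline\theta,\underline\theta+\rho]$. Its length is
$$
\rho=\frac1n\sum_i\mathbb P\big(\pi_i(\mathbf D_{\mathcal S_i})\notin\mathcal G_i^*\big).
$$

*Proof.* See Appendix A.

With one neighbor there is often no coin to flip. With many neighbors, almost every unit has many.

**Corollary 1 (Range of identification).** Suppose Assumptions 1–2 hold with count exposure, and let $\alpha>0$. The identified set for $\tau_t$ has length

(i) at most $e^{-2\alpha^2k}$, if $t\le b_0\lambda_i-\alpha k_i$ almost surely for all $i$;

(ii) at least $1-2e^{-2\alpha^2k}$, if $\min\{t,\mathbb E[k_i-G_i\mid U_i]\}\ge b_0\lambda_i+\alpha k_i$ almost surely for all $i$.

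*Proof.* See Appendix A.

The transition occurs when the additional fraction treated equals $b_0\lambda_i/k_i$, the noise scale times the average density at the cutoff. For illustration, if $b_0f_{ij}(0)\ge0.1$ for every neighbor, the length for $\tau_1$ is at most $0.9^k$. This is about $0.04$ for $k=30$ and $0.005$ for $k=50$.

The same idea applies to a change of cutoff. Let $G_i^\varepsilon=\sum_{j\in\mathcal S_i}\mathbb 1(X_j\ge-\varepsilon)$.

**Corollary 2 (Lowering the cutoff).** Suppose Assumptions 1–2 hold with count exposure. Suppose also that, almost surely, every $\log f_{ij}$ is $1/b_0$-Lipschitz on $\mathbb R$ and $\lambda_i\ge k_i/L$. For $0<\varepsilon\le0.4\,b_0$, the observed law determines an interval of length at most $\exp\{-b_0^2k/(72L^2)\}$ that contains the spillover effect $n^{-1}\sum_i\mathbb E[y_i(G_i^\varepsilon)-Y_i]$.

*Proof.* See Appendix A.

## 5 Estimation

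**Assumption 3 (Estimation regularity).** Exposure is the count, and for constants $\beta>0$ and $L\ge1$:

a) $k_i\le Lk$ for all $i$.

b) Almost surely, $\lambda_i\ge k_i/L$ and each $f_{ij}$ has Hölder-$\beta$ norm at most $L$ on $[-1,1]$.

c) There are independent random elements such that each $(Y_i,\mathbf X_{\mathcal S_i})$ is a function of a fixed subset of them, and each element is used by at most $2Lk$ units.

The Hölder norm bounds the derivatives of orders $0,\dots,\lceil\beta\rceil-1$ and the $(\beta-\lceil\beta\rceil+1)$-Hölder constant of the last one. Given a), part c) holds on any network when potential outcomes are fixed and scores are independent. It also holds for independent disjoint groups with arbitrary group-level shocks.

Unless stated otherwise, constants $c,C>0$ depend only on $\beta$, $L$, $b_0$, the kernel, and quantities declared fixed.

### 5.1 Multiscale Estimator

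Suppose the windows carry mass $bf_{ij}(0)$ on each side, with $b\le b_0$. Let $m_{i0}$ be the number of untreated marginal neighbors, and let $G_{i,-T}$ count treated neighbors outside $T$. Appendix B shows that, for $s\ge1$,
$$
\mathbb E\big[y_i(G_i+s)\mathbb 1(m_{i0}\ge s)\big]
=\sum_{|T|\ge s}(-1)^{|T|-s}\binom{|T|-1}{s-1}b^{|T|}\,
\mathbb E\Big[y_i(G_{i,-T}+s)\prod_{j\in T}f_{ij}(0)\Big].\tag{1}
$$
Each expectation on the right integrates an outcome regression against the score density over the face $\{\mathbf x_T=\mathbf 0\}$. The population mean is thus approximated by an alternating sum of boundary integrals of every codimension from $s$ to $k_i$. A single bandwidth would make the high-codimension terms very noisy, so we share a resolution budget among the coordinates.

Let $K$ be a bounded kernel supported on $[0,1]$, with $\int K=1$ and $\int v^qK(v)\,dv=0$ for integers $1\le q<\beta$. For $h_\ell=2^{-\ell}h_0$ define
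$$
K_\ell(x)=\frac b{h_\ell}K\Big(\frac{|x|}{h_\ell}\Big),\qquad\zeta_0=K_0,\qquad\zeta_\ell=K_\ell-K_{\ell-1}\quad(\ell\ge1).
$$
Given an integer budget $J\ge0$, let $w_{i0}=1$ and, for $s\ge1$,
$$
w_{is}=\sum_{\substack{T\subseteq\mathcal S_i\\ \sum_{j\in T}D_j=s}}(-1)^{|T|-s}\frac s{|T|}
\sum_{\substack{\boldsymbol\ell\in\mathbb N_0^T\\ |\boldsymbol\ell|\le J}}\ \prod_{j\in T}\zeta_{\ell_j}(X_j),\tag{2}
$$
where $|\boldsymbol\ell|=\sum_j\ell_j$. These weights can be computed in polynomial time from the coefficients of $\prod_j\{1+z_{D_j}\sum_{\ell\le J}\zeta_\ell(X_j)u^\ell\}$ in $(z_0,z_1,u)$.

With $\Delta$ the forward difference in $s$, the estimator is
$$
\hat\theta_s=\frac1n\sum_iY_iw_{is},\qquad
\hat\tau_{t,R}=\sum_{r=1}^R\binom tr\Delta^r\hat\theta_0 .
$$
For $R=t$ this equals $\hat\theta_t-\hat\theta_0$. For $R<t$ it extrapolates by Newton's formula.

### 5.2 Asymptotic Theory

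Recall that $\gamma=\beta/(2\beta+1)$. Our main tuning is
$$
h_0=k^{-1/(2\beta+1)},\qquad b=\frac{h_0}{(\log n)^3},\qquad J=\Big\lfloor\frac{\log_2(n/k)}{2\beta+1}\Big\rfloor.\tag{3}
$$
The coarsest bandwidth suits a single neighborhood, and the finest suits the whole sample. The tuning does not use $b_0$.

**Theorem 2 (Upper bound).** Suppose Assumptions 1–3 hold and $k^\gamma/(\log n)^2\to\infty$. Fix $R\ge0$ and use (3). For all large $n$ and all $1\le t\le k$,
$$
\big\{\mathbb E(\hat\tau_{t,R}-\tau_t)^2\big\}^{1/2}\le
C\sum_{r=1}^R\binom tr\frac{(\log n)^{3(r-1)/2}}{(nk^{r-1})^{\gamma}}+C\binom t{R+1}k^{-(R+1)/2}.
$$
In particular, for fixed $t$ the error of $\hat\tau_{t,t}$ is $O(n^{-\gamma})$.

*Proof.* See Appendix B.

Taking $R=0$ shows that $|\tau_t|\le Ct/\sqrt k$. The rate $n^{-\gamma}$ improves on this a priori bound when $k=o(n^{2\gamma})$. A different tuning covers logarithmic degrees.

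**Theorem 3 (Logarithmic degrees).** Suppose Assumptions 1–3 hold, and fix $\epsilon>0$. There are constant choices of $h_0$ and $b$ such that, with $J$ as in (3), for all $k\ge C$ and $1\le t\le k$,
$$
\big\{\mathbb E(\hat\tau_{t,t}-\tau_t)^2\big\}^{1/2}\le Ce^{t}\big\{(n/k)^{-\gamma+\epsilon}+e^{-ck}\big\}.
$$

*Proof.* See Appendix B.

For example, let $k=\lceil C'\log n\rceil$ with $C'$ large, and let $t=\lfloor\alpha k\rfloor$ with $\alpha$ small enough. The effect of treating this fixed additional fraction of each neighborhood is then estimated with error $O(n^{-\gamma+2\epsilon})$.

For lower bounds, let the network consist of $N=n/(k+1)$ disjoint complete groups. Take $L\ge4$ and $b_0\le1/2$, so that uniform scores lie well inside the model. Let $\mathfrak R_t$ be the minimax root mean squared error for $\tau_t$, over all estimators and all structures satisfying Assumptions 1–3. Define
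$$
\nu_r=\min\big\{t^r(nk^{r-1})^{-\gamma},\ (t/\sqrt k)^r,\ 1\big\},\qquad \nu=\sup_{r\ge1}\nu_r .
$$

**Theorem 4 (Lower bound).** For each fixed integer $r\ge1$ and all $1\le t\le k/4$,
$$
\mathfrak R_t\ge c\,(\nu_r+e^{-Ck}).
$$

*Proof.* See Appendix C.

**Corollary 3 (Minimax rates).** For disjoint groups and $1\le t\le k/4$, as $n\to\infty$:

(i) If $t$ is fixed, $k^\gamma/(\log n)^2\to\infty$ and $k\le n^{2\gamma}$, then $\mathfrak R_t\asymp n^{-\gamma}$.

(ii) Let $t$ be fixed and $k=n^{o(1)}$. Then $\mathfrak R_t=n^{-\gamma+o(1)}$ if $k/\log n\to\infty$, and $\mathfrak R_t=n^{-o(1)}$ if $k/\log n\to0$.

(iii) Let $k\ge n^a$ for fixed $a>0$. Then $c\nu\le\mathfrak R_t\le C\nu(\log n)^C$, and $\mathfrak R_t\to0$ if and only if $t/\sqrt k\to0$. If also $k\le n^{2\gamma}$ and $t\le k^\gamma/(\log n)^{3/2}$, then $\mathfrak R_t\asymp tn^{-\gamma}$.

*Proof.* See Appendix C.

Polynomially large groups with $k\le n^{2\gamma}$ therefore have three scales. The risk is linear in $t$ at least until $t$ is near $k^\gamma$. Consistent estimation ends at $t\asymp\sqrt k$. Near-identification persists until $t\asymp k$.

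### 5.3 Variance Estimation and Confidence Intervals

For disjoint groups $v=1,\dots,N$ of size $k+1$, let $Z_v=(k+1)^{-1}\sum_{i\in v}Y_i(w_{it}-1)$. Then $\hat\tau_{t,t}$ is the mean of the $Z_v$. Let $\hat V=N^{-2}\sum_v(Z_v-\hat\tau_{t,t})^2$.

**Theorem 5 (Normal inference).** Suppose Assumptions 1–3 hold, the groups are i.i.d., $t\ge1$ is fixed, $N\to\infty$, and $k^\gamma/(\log n)^2\to\infty$. Take $h_0$ and $b$ from (3). Choose $J$ so that $h=h_J$ satisfies $nh\to\infty$ and $nh^{2\beta+1}\to0$. If $\liminf kh\operatorname{Var}(Z_1)>0$, then
$$
(\hat\tau_{t,t}-\tau_t)/\hat V^{1/2}\xrightarrow{d}\mathcal N(0,1).
$$

*Proof.* See Appendix B.

The last condition says that the variance attains the order of its upper bound. The usual normal interval then covers the population effect, because the identified set is negligible relative to sampling error.

## 6 Conclusions

Under imprecise control and count exposure, many neighbors give an RDD external validity for spillovers. A unit far from the cutoff still has neighbors near it, and count exposure lets them stand in for the others. The resulting population effects are nearly point identified. For fixed shifts and sufficiently large degrees, they are estimable at the univariate rate.

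The results have limits. They hold own treatment fixed, so they do not identify direct effects away from the cutoff. They need a correct exposure mapping and conditionally independent score noise. The minimax rates are established for disjoint groups, and other networks may allow faster estimation. The constants and logarithmic factors are not optimized, and finite-sample performance remains to be studied.

## Appendix Roadmap

Appendix A proves the identification results. Appendix B bounds the bias and variance of the weights and proves Theorems 2, 3 and 5. Appendix C proves Theorem 4 and Corollary 3. We drop the index $i$ when working with one unit.

## A Identification

**Proof of Theorem 1.** *The limits.* Given $U$, for $d\in\{0,1\}$, continuity at zero gives
$$
\mathbb E[a_h(X_j)\mathbb 1(D_j=d)\mid U]\to b_0f_j(0)=\mathbb P(j\in\mathcal M,\ D_j=d\mid U).
$$
The same holds with $1-a_h$ on the left and $j\notin\mathcal M$ on the right. Given $U$, the outcome is a function of $\mathbf D$. Summing over the values of $\mathbf D$ and using conditional independence,
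$$
\mathbb E[Yw_h^\pi\mid U]\to\mathbb E[Y\phi(\mathcal M,\mathbf D)\mid U].
$$
The envelope in Assumption 2a allows us to integrate over $U$ by dominated convergence.

Let $U'$ consist of $U$, $\mathcal M$, and the treatments outside $\mathcal M$. Given $U'$, the vector $\mathbf D$ is uniform on $\mathcal C=\mathcal C(\mathcal M,\mathbf D)$. Hence
$$
\mathbb E[Y\phi(\mathcal M,\mathbf D)\mid U']=\sum_{g\in\mathcal G^*}y(g)\frac{\#\{\mathbf d\in\mathcal C:\pi(\mathbf d)=g\}}{\#\mathcal C}
=\mathbb E\big[y(\pi(\mathbf D))\mathbb 1(\pi(\mathbf D)\in\mathcal G^*)\mid U'\big].
$$
The same calculation with $y\equiv1$ gives the formula for $\rho$. Since $0\le y\le1$, we get $\theta(\pi)\in[\underline\theta,\underline\theta+\rho]$. Both endpoints depend only on the observed law.

*Sharpness.* We first check that Assumption 2 holds with $U'$ in place of $U$. Given $U'$, the scores are independent, and each has the density $f_j$ restricted to one of at most three intervals and renormalized.

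For a marginal neighbor, zero is interior to the interval. The new density is continuous there with value $1/(2b_0)$, and each side has probability $1/2$. So part b) holds with equality.

For any other neighbor, either the interval is bounded away from zero or $f_j(0)=0$. In both cases the new density is continuous at zero with value $0$.

Finally, let $\bar f_j$ and $\bar f_j'$ be the old and new suprema on $[-1,1]$. Given $U$, the $\bar f'_j$ are independent with means at most $3\bar f_j$, so the envelope condition is preserved.

Now fix $v\in[0,1]$. For every $i$, replace $Y_i(D_i,g)$ by $v$ for all $g\notin\mathcal G_i^*$. The new potential outcomes are determined by $U_i'$, so Assumptions 1–2 hold. The observed data are unchanged, because $G_i\in\mathcal G^*_i$. The new policy value is $\underline\theta+v\rho$. ∎

**Proof of Corollary 1.** Let $m_0$ be the number of untreated marginal neighbors. The level $\min(G+t,k_i)$ is unreachable exactly when $m_0<t$ and $k_i-G-m_0>0$. Given $U$, both $m_0$ and $k_i-G-m_0$ are sums of $k_i$ independent indicators, and $m_0$ has mean $b_0\lambda$. Hoeffding's inequality applied to $m_0$ gives (i). Applied to both sums, it gives (ii). ∎

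**Proof of Corollary 2.** Put $b=b_0e^{-\varepsilon/b_0}$ and condition on $U$. The Lipschitz condition gives
$$
\mathbb P(X_j<-\varepsilon)\ge bf_j(0),\qquad\mathbb P(-\varepsilon\le X_j<0)\le b_0(e^{\varepsilon/b_0}-1)f_j(0).
$$
Mark a subinterval of $(-\infty,-\varepsilon)$ of probability $bf_j(0)$. Each neighbor is then in one of four states: treated, newly eligible, marked, or other. Define $a_h$ with $b$ in place of $b_0$.

Consider a state vector with $Q$ newly eligible neighbors and at least $Q$ marked ones. Assign it the product over $j$ of the following factors.

| State of $j$ | Factor |
|---|---|
| treated | $D_j$ |
| newly eligible | $\mathbb 1(-\varepsilon\le X_j<0)$ |
| among the first $Q$ marked | $a_h(X_j)D_j$ |
| any further marked | $a_h(X_j)(1-D_j)$ |
| other | $\mathbb 1(X_j<-\varepsilon)-a_h(X_j)(1-D_j)$ |

The mean of this product tends to the probability of the state vector. Wherever the product is nonzero, the observed $G$ equals the value of $G^\varepsilon$ in that state vector.

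Summing over these state vectors gives an observable weight $w_h$. By dominated convergence, $\mathbb E[Yw_h]\to\mathbb E[y(G^\varepsilon)\mathbb 1_{\mathcal E}]$ and $\mathbb E w_h\to\mathbb P(\mathcal E)$, where $\mathcal E$ is the event that there are at least as many marked as newly eligible neighbors. This confines $\mathbb Ey(G^\varepsilon)$ to an identified interval of length $\mathbb P(\mathcal E^c)$.

Given $U$, the number marked minus the number newly eligible is a sum of $k_i$ independent variables in $[-1,1]$. Its mean is at least $b_0\lambda(e^{-0.4}-e^{0.4}+1)\ge b_0k_i/(6L)$. Hoeffding's inequality finishes the proof. ∎

## B Estimation

### B.1 Notation and Preliminary Bounds

Sections B.1–B.3 condition on $U_i$, and $\|\cdot\|$ is the conditional $L^2$ norm. We use windows of mass $p_j=bf_j(0)$ on each side, with $b\le b_0$, and set $\Lambda=bk$. Let
$$
M_{jd}=\mathbb 1(j\text{ is marginal},\ D_j=d),
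$$
so that $\mathbb EM_{jd}=p_j$. Given $T\subseteq\mathcal S_i$, let $m_d=\sum_{j\notin T}M_{jd}$ and $m=m_0+m_1$. We need three elementary bounds.

First, if $V\sim\mathrm{Bin}(v,1/2)$ and $|\tilde y|\le1$, then for fixed $r\ge0$,
$$
|\Delta^r\,\mathbb E\tilde y(V+s)|\le C(v+1)^{-r/2}.\tag{4}
$$
Indeed, the first difference of the binomial mass function has $\ell_1$ norm twice its largest atom, which is $O((v+1)^{-1/2})$. Write $V$ as a sum of $r$ independent binomials of nearly equal size, and apply one difference to each.

Second, for $q\ge1$ and $|T|\le q$,
$$
\mathbb E\frac{m!}{(m+q)!}\le\Big(\frac C{\Lambda+q}\Big)^q.\tag{5}
$$
The left side equals $\int_0^1x^{q-1}\mathbb E(1-x)^m\,dx/(q-1)!$. Since $\mathbb Em\ge2\Lambda/L-q$, we have $\mathbb E(1-x)^m\le e^{q-2x\Lambda/L}$, which gives the bound $(C/\Lambda)^q$. The left side is also at most $1/q!\le(e/q)^q$. Together these prove (5). By Jensen's inequality, for fixed $r$, $|T|\le r$ and $0\le\alpha\le r$,
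$$
\mathbb E(m+1)^{-\alpha}\le C\Lambda^{-\alpha}.\tag{6}
$$

Third, with $T=\emptyset$,
$$
\mathbb P(m_0<s)\le e^s\,\mathbb Ee^{-m_0}\le e^{s-c\Lambda}.\tag{7}
$$

### B.2 The Weight Polynomial

Call a polynomial in $\mathbf a=(a_{jd})$ *multi-affine* if it is affine in each pair $(a_{j0},a_{j1})$. Such a polynomial is determined by its values at the points where every pair is $(0,0)$, $(1,0)$ or $(0,1)$. For $s\ge0$, let $\Phi_s$ be the one that takes the value
$$
\frac{n_1!\,n_0!}{(n_1-s)!\,(n_0+s)!},\qquad n_d=\sum_ja_{jd},
$$
at these points. The reciprocal of the factorial of a negative integer is zero.

For $|T|=q$ and $\mathbf d\in\{0,1\}^T$ with $q_1$ ones and $q_0$ zeros, write $\partial_{T,\mathbf d}=\prod_{j\in T}\partial/\partial a_{jd_j}$. At the points above, these derivatives are forward differences in the counts. The forward difference of $x!/(x-s)!$ in $x$ is $s\,x!/(x-s+1)!$ for every integer $s$. Therefore
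$$
\partial_{T,\mathbf d}\Phi_s(\mathbf M)=P(s)\frac{m_1!\,m_0!}{(m_1-s+q_1)!\,(m_0+s+q_0)!},\qquad
P(s)=\prod_{v=0}^{q_1-1}(s-v)\prod_{v=0}^{q_0-1}(-s-v).\tag{8}
$$
Evaluating at the origin shows that, for $s\ge1$, the coefficient of $\prod_{j\in T}a_{jd_j}$ in $\Phi_s$ is $(-1)^{q-s}s/q$ if $q_1=s$, and zero otherwise.

Define the formal series $\zeta_{jd}(u)=\mathbb 1(D_j=d)\sum_\ell\zeta_\ell(X_j)u^\ell$. Let $\mathcal T_J$ sum the coefficients of $u^0,\dots,u^J$. Then (2) reads $w_s=\mathcal T_J\Phi_s(\boldsymbol\zeta(u))$.

For a multi-affine $\Psi$ and $|y|\le1$, put
$$
\Gamma_\Psi(T,\mathbf d;y)=\mathbb E\big[y(G_{-T}+q_1)\,\partial_{T,\mathbf d}\Psi(\mathbf M)\big].
$$
Finally, let $\Psi_r=\sum_{s=0}^r(-1)^{r-s}\binom rs\Phi_s$.

**Lemma 1.** We have $\Gamma_{\Phi_s}(\emptyset;y)=\mathbb E[y(G+s)\mathbb 1(m_0\ge s)]$. If $\Lambda\ge1$, the bound
$$
|\Gamma_\Psi(T,\mathbf d;y)|\le\frac{C^q\,q!}{(\Lambda+q)^q}\,\Lambda^{-(r-q)_+/2},\qquad q=|T|\ge1,\tag{9}
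$$
holds for $\Psi=\Psi_r$ with fixed $r\ge1$. It also holds for $\Psi=2^{-s}\Phi_s$ with $r=1$ and $C$ independent of $s$.

*Proof.* Condition on which neighbors outside $T$ are marginal, and on the treatments of the non-marginal ones. Then $G_{-T}=G^\circ+m_1$, where $G^\circ$ is fixed and $m_1\sim\mathrm{Bin}(m,1/2)$. Insert (8) and change the summation variable to $m_1-s+q_1$. The conditional expectation of $y(G_{-T}+q_1)\partial_{T,\mathbf d}\Phi_s(\mathbf M)$ becomes
$$
\frac{2^q\,m!}{(m+q)!}\,P(s)H(s),\qquad H(s)=\mathbb E\tilde y(V+s),
$$
where $V\sim\mathrm{Bin}(m+q,1/2)$ and $\tilde y(x)=y(G^\circ+x)\mathbb 1(q_1\le x\le m+q_1)$. The function $\tilde y$ does not depend on $s$. Taking $q=0$ proves the first claim.

For $q\ge1$ we have $|H|\le1$ and $|P(s)|\le s(s+1)\cdots(s+q-1)\le2^{s+q}q!$. With (5), this proves the claim for $2^{-s}\Phi_s$.

For $\Psi_r$, use the discrete Leibniz rule
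$$
\Delta^r(PH)(0)=\sum_{v=0}^r\binom rv\Delta^vP(0)\,\Delta^{r-v}H(v).
$$
The terms with $v>q$ vanish because $P$ has degree $q$. By (4), the sum is at most $C2^qq!\,(m+1)^{-(r-q)_+/2}$ in absolute value. Take expectations, using (5) if $q\ge r$ and (6) if $q<r$. ∎

Expanding $\Phi_s(\mathbf M)$ into monomials in the first claim gives (1).

### B.3 Bias and Variance of the Weights

**Lemma 2.** Let $\Psi$ be multi-affine and satisfy (9) for all $|y|\le1$. There is a constant $\delta_0>0$ with the following property. Suppose that
$$
0<\delta\le\delta_0,\qquad\eta:=h_0^\beta\le\delta^{3/2},\qquad b=\delta^3h_0,\qquad\Lambda\ge1.
$$
Put $\sigma=(kh_0)^{-1/2}$, $\kappa=\eta+\sigma$, $B=e^{\delta J}\kappa^r\delta^{-3(r-1)/2}$ and $W=\mathcal T_J\Psi(\boldsymbol\zeta(u))$. Then:

(a) $|\mathbb E[y(G)W]-\Gamma_\Psi(\emptyset;y)|\le CB2^{-\beta J}$.

(b) $\|W-\Gamma_\Psi(\emptyset;1)\|\le CB2^{J/2}$.

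(c) If $r=1$, then $\|W-\Gamma_\Psi(\emptyset;1)-W^{(1)}\|\le C\sqrt\delta\,B2^{J/2}$, where
$$
W^{(1)}=\sum_{j,d}\Gamma_\Psi(\{j\},d;1)\{K_J(X_j)\mathbb 1(D_j=d)-p_j\}.
$$

*Proof.* **Step 1: coefficients.** Write $\zeta_{jd}(u)-p_j=e_{jd}(u)+\tilde\zeta_{jd}(u)$, with $e_{jd}$ deterministic and $\tilde\zeta_{jd}$ centered. The kernel conditions give $\mathbb E[K_\ell(X_j)\mathbb 1(D_j=d)]=p_j+O(bh_\ell^\beta)$. Hence the coefficients of $u^\ell$ satisfy
$$
|e_{jd\ell}|\le Cb\eta2^{-\beta\ell},\qquad\sum_{\ell\ge0}e_{jd\ell}=0,\qquad\|\tilde\zeta_{jd\ell}\|\le Cbh_0^{-1/2}2^{\ell/2}.\tag{10}
$$
The number of $\boldsymbol\ell\in\mathbb N_0^q$ with $|\boldsymbol\ell|=v$ is at most $e^{\delta v}(\sum_\ell e^{-\delta\ell})^{q-1}\le e^{\delta v}(2/\delta)^{q-1}$. So, for small $\delta_0$,
$$
\sum_{|\boldsymbol\ell|>J}2^{-\beta|\boldsymbol\ell|}\le Ce^{\delta J}2^{-\beta J}(2/\delta)^{q-1},\qquad
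\sum_{|\boldsymbol\ell|\le J}2^{|\boldsymbol\ell|/2}\le Ce^{\delta J}2^{J/2}(2/\delta)^{q-1}.\tag{11}
$$

**Step 2: a series.** For a constant $C$, define
$$
x_q=\delta\,\big\{C(\eta+\sigma\sqrt{q\wedge\Lambda})/\delta\big\}^q\,\Lambda^{-(r-q)_+/2}.
$$
Note that $\sigma\sqrt\Lambda=\delta^{3/2}$. For $q\le r$, this gives $x_q\le C\kappa^r\delta^{1-q-3(r-q)/2}\le C\kappa^r\delta^{-3(r-1)/2}$.

The term in braces is at most $C\kappa\sqrt q/\delta$, and also at most $C\sqrt\delta$. For $q>r$ it follows that $x_q\le\delta(C\kappa\sqrt q/\delta)^r(C\sqrt\delta)^{q-r}$. Hence, for small $\delta_0$,
$$
\sum_{q>r}x_q\le C\sqrt\delta\,\kappa^r\delta^{1-r},\qquad\sum_{q\ge1}x_q\le C\kappa^r\delta^{-3(r-1)/2}.\tag{12}
$$

**Step 3: bias.** Expand $\Psi$ exactly around $\mathbf M$:
$$
\Psi(\boldsymbol\zeta(u))=\sum_{T,\mathbf d}\partial_{T,\mathbf d}\Psi(\mathbf M)\prod_{j\in T}\{\zeta_{jd_j}(u)-M_{jd_j}\}.
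$$
The derivative depends only on scores outside $T$, and the product vanishes unless $\mathbf D_T=\mathbf d$. By independence,
$$
\mathbb E[y(G)W]=\sum_{T,\mathbf d}\Gamma_\Psi(T,\mathbf d;y)\,\mathcal T_J\prod_{j\in T}e_{jd_j}(u).
$$
For $T\ne\emptyset$, the coefficients of the product sum to zero by (10). So $\mathcal T_J$ returns minus the sum over $|\boldsymbol\ell|>J$. There are at most $(2Lk)^q/q!$ pairs $(T,\mathbf d)$ with $|T|=q$. By (9)–(11) they contribute at most $e^{\delta J}2^{-\beta J}x_q$, and (12) gives (a).

**Step 4: variance.** Now expand around $\mathbb E\mathbf M$. Multi-affinity and independence give $\partial_{T,\mathbf d}\Psi(\mathbb E\mathbf M)=\Gamma_\Psi(T,\mathbf d;1)$. Thus $W=\Gamma_\Psi(\emptyset;1)+\sum_{q\ge1}W^{(q)}$, where
$$
W^{(q)}=\sum_{|T|=q,\,\mathbf d}\Gamma_\Psi(T,\mathbf d;1)\,\mathcal T_J\prod_{j\in T}\{e_{jd_j}(u)+\tilde\zeta_{jd_j}(u)\}.
$$
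For $q=1$ this agrees with the expression in (c). Let $W_S^{(q)}$ collect the terms whose centered factors are exactly those indexed by $S$. These variables are orthogonal for distinct $S$.

If $|S|=v$, at most $2^q(Lk)^{q-v}/(q-v)!$ pairs $(T,\mathbf d)$ contribute to $W_S^{(q)}$. Using (9)–(11) and $2^{-\beta\ell}\le2^{\ell/2}$,
$$
\|W_S^{(q)}\|\le e^{\delta J}2^{J/2}\,\delta\Big(\frac{Cb}{\delta(\Lambda+q)}\Big)^q\frac{q!}{(q-v)!}\,(k\eta)^{q-v}h_0^{-v/2}\,\Lambda^{-(r-q)_+/2}.
$$
By orthogonality, summing over $|S|=v$ multiplies this bound by at most $\{(Lk)^v/v!\}^{1/2}$. Moreover $q!/\{(q-v)!\sqrt{v!}\}\le\binom qvq^{v/2}$. Summing over $v$ by the triangle inequality gives
$$
\|W^{(q)}\|\le e^{\delta J}2^{J/2}\,\delta\Big\{\frac{C\Lambda(\eta+\sigma\sqrt q)}{\delta(\Lambda+q)}\Big\}^q\Lambda^{-(r-q)_+/2}\le e^{\delta J}2^{J/2}x_q ,
$$
because $\Lambda\sqrt q/(\Lambda+q)\le\sqrt{q\wedge\Lambda}$. Parts (b) and (c) follow from (12). ∎

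### B.4 Proofs of Theorems 2, 3 and 5

The bounds above are uniform in $U_i$, so they can be integrated. We also use the variance drop inequality (Madiman and Barron, 2007). Under Assumption 3c, square-integrable functions $F_i$ of $(Y_i,\mathbf X_{\mathcal S_i})$ satisfy
$$
\operatorname{Var}\sum_iF_i\le2Lk\sum_i\operatorname{Var}F_i.\tag{13}
$$
To see this, take Hoeffding decompositions in the independent elements. Each nonconstant component appears in at most $2Lk$ of the $F_i$, and Cauchy–Schwarz applies component by component.

**Proof of Theorem 2.** Take $\delta=1/\log n$. Under (3), $\eta=\sigma=k^{-\gamma}$, $e^{\delta J}\le C$, and $\Lambda=k^{2\gamma}/(\log n)^3$. Thus $\Lambda/\log n\to\infty$, Lemma 2 applies for large $n$, and $e^{-c\Lambda}$ is smaller than any power of $n$.

We have $\Delta^r\hat\theta_0=n^{-1}\sum_iY_iW_{ir}$, where $W_{ir}=\mathcal T_J\Psi_r(\boldsymbol\zeta(u))$ for unit $i$. By Lemma 1 and (7), $\Gamma_{\Psi_r}(\emptyset;y_i)$ is within $Ce^{-c\Lambda}$ of the $r$th difference of $s\mapsto\mathbb E[y_i(G_i+s)\mid U_i]$ at zero. Likewise $|\Gamma_{\Psi_r}(\emptyset;1)|\le Ce^{-c\Lambda}$. Lemma 2 and (13) now give
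$$
\{\mathbb E(\Delta^r\hat\theta_0-\Delta^r\theta_0)^2\}^{1/2}\le Ck^{-r\gamma}(\log n)^{3(r-1)/2}\Big(2^{-\beta J}+\sqrt{2^Jk/n}\Big)\le\frac{C(\log n)^{3(r-1)/2}}{(nk^{r-1})^\gamma}.
$$
It remains to bound the remainder in Newton's formula,
$$
\tau_t-\sum_{r=1}^R\binom tr\Delta^r\theta_0=\sum_{s=0}^{t-R-1}\binom{t-1-s}R\Delta^{R+1}\theta_s .
$$
Apply (4) and (6) with windows of scale $b_0$ to get $|\Delta^{R+1}\theta_s|\le Ck^{-(R+1)/2}$. The binomial coefficients on the right sum to $\binom t{R+1}$. ∎

**Proof of Theorem 3.** Fix $\delta=\min(\delta_0,\epsilon/2)$, $h_0=\delta^{3/(2\beta)}$ and $b=\delta^3h_0$. For $k\ge1/b$ we have $\Lambda\ge1$, $\kappa\le2$ and $e^{\delta J}\le(n/k)^\epsilon$. Apply Lemma 2 to $2^{-t}\Phi_t$. With Lemma 1 and (7), the bias of $\hat\theta_t$ is at most $C2^te^{\delta J}2^{-\beta J}+e^{t-cbk}$. Also $\|w_{it}-1\|\le C2^te^{\delta J}2^{J/2}$. Combine these with (13). ∎

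**Proof of Theorem 5.** Again take $\delta=1/\log n$. Since $nh\to\infty$, we have $e^{\delta J}\le C$. Also $\kappa2^{-\beta J}=2h^\beta$, $\kappa2^{J/2}=2(kh)^{-1/2}$ and $\kappa\delta^{-3/2}\to0$.

Since $w_{it}-1=\sum_{r=1}^t\binom trW_{ir}$, Lemma 2(a) shows that the bias is $O(h^\beta+e^{-c\Lambda})=o((nh)^{-1/2})$. The standard deviation of $\hat\tau_{t,t}$ is at least $c(nh)^{-1/2}$, so the bias is negligible.

Let $Z_v'$ be $Z_v$ with $w_{it}-1$ replaced by $tW_{i1}^{(1)}$. Lemma 2(b) and (c) give $\mathbb E(Z_v-Z_v')^2=o(1/(kh))$.

Given $U_i$, the variable $W^{(1)}_{i1}$ is a sum of $k_i$ independent terms. By (9), each is bounded by $C/(kh)$, has second moment at most $C/(k^2h)$, and has mean $O(h^\beta/k)$. Since $h^\beta\le(kh)^{-1/2}$, Rosenthal's and Minkowski's inequalities give
$$
\mathbb E(Z_v')^4\le C\{(kh)^{-2}+(kh)^{-3}\},\qquad\text{so}\qquad
\frac{\mathbb E(Z_v')^4}{N\operatorname{Var}(Z_1)^2}\le C\Big(\frac1N+\frac1{nh}\Big)\to0 .
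$$
This bound and $\mathbb E(Z_v-Z'_v)^2=o(\operatorname{Var}Z_1)$ imply Lindeberg's condition for the i.i.d. array $Z_v-\mathbb EZ_v$. That condition gives both the central limit theorem and $N\hat V/\operatorname{Var}Z_1\to1$ in probability. ∎

## C Lower Bounds

**Proof of Theorem 4.** Groups are i.i.d. Let $\bar k=k+1$, and let $G$ now denote the number treated in a whole group. Each group has a latent variable $\omega$, and a uniform variable $V$ on $[0,1]$ independent of $\omega$ and the scores. Its members have potential outcomes
$$
Y_i(d,g)=\mathbb 1\{V\le\tfrac12+\psi(d+g,\omega)\},
$$
where $|\psi|\le1/2$ and $\psi(g,\cdot)=0$ for $g\ge k$. Take $U_i=(\omega,V,X_i)$. All members share one observed outcome, and
$$
\tau_t=\mathbb E[\psi(G+t,\omega)-\psi(G,\omega)].
$$
In each construction we compare $\psi$ with the null $\psi=0$, keeping the law of $\omega$ and the scores fixed. Let $\mathbb E_0$ denote expectation under i.i.d. uniform scores on $[-1,1]$.

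*The term $e^{-Ck}$.* Let $\xi\ge0$ be a fixed, small, nonzero smooth function supported in $(-1,0)$. Let the pairs $(X_j,\omega_j)$ be i.i.d., with $X_j$ uniform, $\omega_j\in\{-1,1\}$ and $\mathbb E[\omega_j\mid X_j]=\xi(X_j)$. Given $\omega=(\omega_j)$, the scores are independent with densities proportional to $1+\omega_j\xi$, so Assumptions 1–3 hold.

Take $\psi(g,\omega)=\frac12\mathbb 1(g=t)\prod_j\omega_j$. Since $t\ge1$ and $\xi$ vanishes at treated scores,
$$
\mathbb E[\psi(G,\omega)\mid\mathbf X]=\tfrac12\mathbb 1(G=t)\prod_j\xi(X_j)=0 .
$$
The observed law is therefore the null law. Yet $\tau_t=\frac12\{\mathbb E_0\xi(X_1)\}^{\bar k}$, so $\mathfrak R_t\ge ce^{-Ck}$. This also proves the theorem for bounded $k$. From now on we may assume $\bar k/2+k/4+\sqrt{\bar k}<k$.

*The term $\nu_r$: construction.* For a small constant $c_1$, set
$$
h=\min\big\{(N\bar k^r)^{-1/(r(2\beta+1))},\ (t\vee\sqrt{\bar k})^{-1/\beta}\big\},\qquad\omega_*=c_1h^\beta .
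$$
Then $(t\omega_*)^r\ge c\nu_r$.

Fix a smooth function $\varphi$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$, with $\int_{-1}^0\varphi=0$. Let $\omega$ be uniform on $\{0,\omega_*,\dots,r\omega_*\}$. Given $\omega$, let the scores be i.i.d. on $[-1,1]$ with density $\{1+\omega\varphi(x/h)\}/(2+\omega)$. Assumptions 2–3 hold for small $c_1$.

Put $\xi_j=\varphi(X_j/h)(1-D_j)$. Then $\mathbb E_0[\xi_j\mid D_j]=0$ and $\mathbb E_0\xi_j^2\le Ch$. Given $\omega$, the likelihood ratio of the scores against the uniform law is
$$
\frac{\prod_j(1+\omega\xi_j)}{Q_\omega(G)},\qquad Q_\omega(g)=\frac{(1+\omega/2)^{\bar k}}{(1+\omega)^g}.
$$
Let $I(g)=\mathbb 1(|g-t-\bar k/2|\le\sqrt{\bar k})$. Where $I(g)=1$, we have $\log Q_\omega(g)\le\omega\sqrt{\bar k}+\bar k\omega^2/2\le\log2$ for small $c_1$. Define
$$
\psi(g,v\omega_*)=2^{-r-2}(-1)^{r-v}\binom rvI(g)\,Q_{v\omega_*}(g),\qquad v=0,\dots,r .
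$$
Then $|\psi|\le1/2$, and $\psi$ vanishes for $g\ge k$. Write $c_r=2^{-r-2}/(r+1)$.

*Separation.* Use $Q_\omega(G+s)/Q_\omega(G)=(1+\omega)^{-s}$ and $\mathbb E_0[\prod_j(1+\omega\xi_j)\mid\mathbf D]=1$ to get
$$
\mathbb E\psi(G+s,\omega)=c_r\,\mathbb E_0I(G+s)\sum_{v=0}^r(-1)^{r-v}\binom rv(1+v\omega_*)^{-s}.
$$
This vanishes at $s=0$. At $s=t$, Chebyshev's inequality gives $\mathbb E_0I(G+t)\ge3/4$. By the mean value theorem for finite differences, the sum has absolute value
$$
\omega_*^r\,t(t+1)\cdots(t+r-1)\,(1+x)^{-t-r}
$$
for some $x\in[0,r\omega_*]$. Since $t\omega_*\le c_1$, we conclude that $|\tau_t|\ge c(t\omega_*)^r\ge c\nu_r$.

*Indistinguishability.* Let $\bar f$ be the marginal likelihood ratio of a group's scores. The component $\omega=0$ shows that $\bar f\ge1/(r+1)$. The joint density of the scores and the binary outcome is $\bar f/2$ under the null and $\bar f/2\pm F$ under the alternative, where
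$$
F=c_rI(G)\sum_{v=0}^r(-1)^{r-v}\binom rv\prod_j(1+v\omega_*\xi_j)=c_rI(G)\sum_{q\ge r}\alpha_q\,\omega_*^q\,S_q .
$$
Here $S_q$ is the $q$th elementary symmetric polynomial in the $\xi_j$, and $|\alpha_q|\le2^rr^q$. The terms with $q<r$ are removed by the $r$th difference.

Under $\mathbb E_0$ the $S_q$ are orthogonal, with $\mathbb E_0S_q^2\le(C\bar kh)^q/q!$. Also $\omega_*^2\bar kh\le c_1^2N^{-1/r}$. Bounding $I$ by one, the chi-squared divergence for one group is
$$
4\,\mathbb E_0\frac{F^2}{\bar f}\le C\sum_{q\ge r}\frac{(Cr^2\omega_*^2\bar kh)^q}{q!}\le\frac{Cc_1^{2r}}N .
$$
For small $c_1$, the total variation distance between the two laws of all $N$ groups is at most $1/2$. Le Cam's two-point bound (Tsybakov, 2009, Chapter 2) then gives $\mathfrak R_t\ge|\tau_t|/8\ge c\nu_r$. ∎

**Proof of Corollary 3.** Part (i) follows from Theorem 2 with $R=t$ and Theorem 4 with $r=1$. Part (ii) follows from Theorems 3 and 4, since $\epsilon$ is arbitrary.

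For (iii), let $R=\lfloor2\beta\log(n/k)/\log k\rfloor\le2\beta/a$. Then $(nk^{r-1})^{-\gamma}\le k^{-r/2}$ exactly when $r\le R$, and therefore $\nu=\max_{r\le R+1}\nu_r$. Theorem 4 gives $\mathfrak R_t\ge c\nu$.

If $t\le\sqrt k$, Theorem 2 with this $R$ gives $\mathfrak R_t\le C\nu(\log n)^C$. If $t>\sqrt k$, then $\nu=1$ and the zero estimator suffices. The consistency statement follows from
$$
c\min\{1,t/\sqrt k\}^{R+1}\le\mathfrak R_t\le Ct/\sqrt k,
$$
where the right side is Theorem 2 for the zero estimator.

Finally, let $k\le n^{2\gamma}$ and $t\le k^\gamma/(\log n)^{3/2}$. Then $R\ge1$ and $\nu_1=tn^{-\gamma}$. Each summand in Theorem 2 is at most $Ctn^{-\gamma}$. So is the remainder, because $k^{-(R+1)/2}\le(nk^R)^{-\gamma}$. ∎
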